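# Anti-Concentration of Gaussian Saddle Values and Spanning Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the density of a random variable defined by $k$ levels of nested maxima and minima of $N$ centered jointly Gaussian variables, counted with repetition. For every covariance matrix, the density at $t\ne0$ is at most $(C\log N)^{k+1}/|t|$. The exponent cannot be smaller than $k$. For arbitrary means, a relative change of size $\varepsilon$ in the covariance, measured in operator norm, moves the cdf by at most $\varepsilon(C\log N)^{k+1}$. The proofs turn an overly concentrated saddle value into a low-rank approximation of the Walsh–Hadamard matrix. They then invoke the rigidity theorem for that matrix, which we take from 2026 preprints and do not reprove.

We apply the bounds to a subsampling test of Markowitz spanning with bounded, geometrically $\beta$-mixing returns. The menus of portfolios and thresholds are finite, and may grow exponentially in a small power of the subsample length. The test controls asymptotic size when non-binding comparisons are separated from zero. It is asymptotically exact if, in addition, the approximating law has enough mass away from zero.

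## 1 Introduction

An investor who is offered new securities wants to know whether they improve on the opportunities she already has. Stochastic spanning asks this question for a whole class of preferences. A set of portfolios spans a larger set if every member of the larger set is dominated by some member of the smaller one. Arvanitis, Hallam, Post and Topaloglou (2019) test this property for risk averters. Arvanitis, Scaillet and Topaloglou (2018), henceforth AST, treat the reverse S-shaped utilities of Markowitz stochastic dominance (MSD; see Levy and Levy (2002)).

The null hypothesis alternates quantifiers, so the test statistic alternates maxima and minima. Its law is approximated by that of a saddle-type value of a Gaussian process. AST single out the regularity of this law as the obstacle to exact inference, and argue that in their problem the only irregular point is zero.

Continuity is enough when the problem is fixed. When the number of portfolios grows with the sample, we need a density bound that grows slowly with the dimension. For a single maximum, such bounds underlie the high-dimensional bootstrap (Nazarov (2003), Chernozhukov, Chetverikov and Kato (2013, 2015)). The result closest to ours is that of Vijaykumar (2026). He shows that the maximum of $N\ge3$ centered Gaussian variables has density at most $4\log N/t$ at $t>0$, whatever the covariance.

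These arguments rely on convexity, which a single alternation destroys. Belloni, Fang and Shen (2024) treat the difference of two maxima under conditions on the correlations. For the min-max of a matrix, the distributional bounds of Peccati and Turchi (2021) are polynomial in the number of rows. Belloni, Bugni and Chernozhukov (2018) guard against excessive concentration of their min-max statistic by data-driven tuning. We know of no earlier polylogarithmic bound for a general min-max with unrestricted covariance.

Our first contribution is such a bound, for any fixed number of alternations of centered variables and at every nonzero level. It gives a quantitative form to the idea that zero is the only irregular point. The density bound is optimal up to one factor $\log N$. We also determine the smallest possible relative fluctuation of a saddle value up to a factor $\log\log N$, and we prove a covariance comparison inequality for arbitrary means.

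The idea is the following. A sharply concentrated saddle value measures the variance of its input very accurately. A sum of two Gaussian vectors can have a variance that encodes the inner product of two bit strings. An accurate measurement of that inner product yields a low-rank approximation of its parity, which the recent rigidity theorem for the Walsh–Hadamard matrix forbids. All our upper bounds depend on that theorem. The reduction and its consequences are what we add.

Our second contribution is statistical. Under the assumptions of Section 3, we obtain a Gaussian approximation away from zero for saddle-type statistics of dependent data, with no condition on the covariance. We deduce a limit theory for a subsampling spanning test in growing dimension.

Section 2 contains the probabilistic results and Section 3 the test. Section 4 concludes. The proofs are in the Appendix.

## 2 Probabilistic Results

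Let $k\ge1$, $N\ge3$ and $L:=\log N$. Take a rooted tree of height at most $k$ with at most $N$ leaves, whose root is not a leaf. Label each leaf by a coordinate of $\mathbb R^N$ and each other node by $\max$ or $\min$. Evaluating the tree defines a map $f:\mathbb R^N\to\mathbb R$, which we call a *$(k,N)$-functional*.

Any composition of $k$ optimizations over finite, possibly interdependent, index sets has this form. The map $f$ is positively homogeneous and 1-Lipschitz for the sup norm, and $f(s+a\mathbf 1)=f(s)+a$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

We first state the external result. Let $H_n(x,y):=(-1)^{\sum_i x_iy_i}$ for $x,y\in\{0,1\}^n$, and let $\mathbb F_3$ be the field with three elements.

**Theorem R (rigidity).** *There are absolute constants $c_0,\varepsilon_0\in(0,1)$ and $n_0$ with the following property. For $n\ge n_0$, every matrix over $\mathbb F_3$ that differs from $H_n$ in at most a fraction $\varepsilon_0$ of its entries has rank at least $\exp(c_0\sqrt n)$.*

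Rigidity of $H_n$ is due to Kominers and Thaler (2026, Theorem 1.2) and Cao, Qi and Wang (2026). We take the quantitative form from the account in Wunderlich (2026, Section 1.1), who applies it over the reals. For rigidity over every field of characteristic other than two, see arXiv:2612.21418. These are recent preprints that build on OpenAI (2026), and we have not checked their proofs.

Our main result is the following.

**Theorem 1.** *Let $f$ be a $(k,N)$-functional, let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ any positive semidefinite matrix, and let $\xi:=f(Z)$.*

*(a) On $\mathbb R\setminus\{0\}$ the law of $\xi$ has a continuous density $\rho$, and*
$$\rho(t)\le\frac{(CL)^{k+1}}{|t|}.$$

*(b) For all $t>0$ and $0<\varepsilon\le1/2$,*
$$\mathbb P\big(t<|\xi|\le(1+\varepsilon)t\big)\le(CL)^k\,\varepsilon\log(1/\varepsilon).$$

The factor $1/|t|$ is needed even with unit variances. For independent standard normal $G_j$, the variable $\max_{j\le m}\min(G_j,-G_j)$ has density of order $m$ at $-1/m$. A common mean moves this spike to any location, so centering is needed too.

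Over a continuum the spike can become an atom. For a standard normal $G\in\mathbb R^2$, we have $\sup_{\|a\|=1}\min(a'G,-a'G)=0$. Hence positive variances do not exclude atoms, contrary to the bound on jump sizes in Theorem 1 of AST. We do not use that theorem.

The next result does not depend on Theorem R.

**Proposition 1.** *For each $k$ there is a constant $C_k$ such that, for infinitely many $N$, some $(k,N)$-functional of independent standard normal variables satisfies*
$$\mathbb P\big(t<\xi\le(1+C_kL^{-k})t\big)\ge3/4\quad\text{for some }t>0.$$

Thus the exponent in Theorem 1(a) cannot be smaller than $k$. For fixed $k$ and along these $N$, the smallest relative width of an interval that can carry probability $3/4$ lies between constant multiples of $L^{-k}/\log L$ and $L^{-k}$.

With nonzero means the density can be large anywhere, but the law remains stable under changes of covariance.

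**Theorem 2.** *Let $f$ be a $(k,N)$-functional. Let $Z\sim\mathcal N(0,\Sigma)$ and $\tilde Z\sim\mathcal N(0,\tilde\Sigma)$, where $e^{-\varepsilon}\Sigma\preceq\tilde\Sigma\preceq e^{\varepsilon}\Sigma$. Then*
$$\sup_{\mu\in\mathbb R^N}\ \sup_{t\in\mathbb R}\big|\mathbb P(f(\mu+Z)\le t)-\mathbb P(f(\mu+\tilde Z)\le t)\big|\le(CL)^{k+1}\varepsilon .$$

Since $\mu$ and $\Sigma$ are arbitrary, Theorem 2 covers every set given by a formula with $k$ levels of unions and intersections and $N$ occurrences of closed half-spaces. Over all Borel sets, the corresponding distance can be of order $\min(1,\varepsilon\sqrt N)$.

The proof of Theorem 1 uses the order $\sqrt n$ and the field $\mathbb F_3$ in Theorem R. A polylogarithmic bound also follows from a different published statement.

**Theorem R′** (Wunderlich (2026), Theorem 1.2). *There is $c'>0$ such that the following holds for all large $n$. If an integer matrix $B$ has no zero entry and differs in sign from $H_n$ in at most one third of its entries, then*
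$$\log(2+\operatorname{rank}_{\mathbb R}B)\,\log\big(2+\max_{x,y}|B(x,y)|\big)\ge c'\sqrt n.$$

**Proposition 2.** *Theorem R′ alone implies Theorem 1(a) with exponent $16k+40$ in place of $k+1$.*

## 3 A Spanning Test for MSD in High Dimensions

### 3.1 MSD and Spanning on Finite Menus

Let $Y_t$ be the vector of returns on any number of assets, each scaled to lie in $[-1/2,1/2]$. Let $\mathbb K\subseteq\mathbb L$ be finite nonempty sets of portfolios in the unit simplex, and let $\mathbb A\subset\mathbb R$ be a finite nonempty grid of thresholds. All of these may depend on the sample size $T$.

Put $\psi_z(r):=-(z-r)_+$ for $z\le0$ and $\psi_z(r):=(r-z)_+$ for $z>0$. Define
$$X_t(\lambda,\kappa,z):=\psi_z(\lambda'Y_t)-\psi_z(\kappa'Y_t),\qquad\theta:=\mathbb EX_t .$$
Then $X_t\in[-1,1]^N$, where $N:=|\mathbb L||\mathbb K||\mathbb A|$ is assumed to be at least 3.

Portfolio $\kappa$ Markowitz-dominates $\lambda$ on the grid if $\theta(\lambda,\kappa,z)\le0$ for all $z\in\mathbb A$. Hence $\mathbb K$ spans $\mathbb L$ on the grid if and only if
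$$f(\theta):=\max_{\lambda\in\mathbb L}\min_{\kappa\in\mathbb K}\max_{z\in\mathbb A}\theta(\lambda,\kappa,z)\le0 .$$
Taking $\lambda$ to maximize $\mathbb E\psi_z(\lambda'Y_t)$ over $\mathbb K$ for one $z$ shows that $f(\theta)\ge0$. We therefore test $\mathbf H_0:f(\theta)=0$ against $f(\theta)>0$.

AST use the order $\max_\lambda\max_z\min_\kappa$, which lets $\kappa$ depend on $z$. Theorem 4 below holds for every $(3,N)$-functional, so it covers both orders.

### 3.2 Gaussian Approximation

**Assumption 1.** For each $T$, the process $(X_t)$ is strictly stationary with values in $[-1,1]^N$. Its $\beta$-mixing coefficients satisfy $\beta(j)\le Ae^{-j/A}$, where $A$ does not depend on $T$.

Let $S_T:=T^{-1/2}\sum_{t\le T}(X_t-\theta)$. Let $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma:=\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)$. In the spanning problem $\Sigma$ is always singular, since $X_t(\kappa,\kappa,z)=0$. It is therefore essential that Theorem 1 places no condition on $\Sigma$.

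**Theorem 3.** *Suppose that Assumption 1 holds. Let $f$ be a $(k,N)$-functional and let $c:=1/(64(k+4))$. If $\log N\le T^c$, then*
$$\sup_{|t|\ge T^{-c}}\big|\mathbb P(f(S_T)\le t)-\mathbb P(f(Z)\le t)\big|\le C_{k,A}T^{-c}.$$

We have not tried to optimize $c$.

### 3.3 A Subsampling Procedure and Its Limit Theory

From now on $k=3$, $c=1/448$, and $\alpha\in(0,1)$ is fixed.

**Assumption 2.** The subsample length $b=b_T$ is deterministic, $b\to\infty$, $b/T\to0$, and $\log N\le b^c$.

The procedure is that of AST (see also Politis, Romano and Wolf (1999)), with a vanishing floor on the critical value.

**Algorithm.**

1. Compute $\xi_T:=f(T^{-1/2}\sum_{t\le T}X_t)$.
2. Compute the same statistic, with $b$ in place of $T$, on each block of $b$ consecutive observations.
3. Let $\hat G$ be the empirical cdf of these $T-b+1$ values, and let $\hat q:=\min\{t:\hat G(t)\ge1-\alpha\}$.
4. Reject $\mathbf H_0$ if $\xi_T>\max(\hat q,b^{-c})$.

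Under $\mathbf H_0$, call a node of the tree *binding* if it and all its ancestors take the value zero at $\theta$. The binding nodes form a subtree, which plays the role of the contact sets in AST. Let $f^0$ be the functional of this subtree.

**Assumption 3.** Every non-binding child of a binding node has absolute value at least $3b^{c-1/2}$ at $\theta$.

**Theorem 4.** *Let $f$ be a $(3,N)$-functional, and suppose that Assumptions 1 and 2 hold.*

*(a) If $f(\theta)=0$ and Assumption 3 holds, then*
$$\mathbb P(\text{reject})-\min\big\{\alpha,\ \mathbb P(f^0(Z)>b^{-c})\big\}\to0 .$$

*(b) If $f(\theta)\ge3b^c/\sqrt T$, then $\mathbb P(\text{reject})\to1$.*

In case (a) the asymptotic size is at most $\alpha$. It equals $\alpha$ when $\mathbb P(f^0(Z)>b^{-c})\ge\alpha$ for large $T$. The statistic need not converge in distribution.

## 4 Conclusions

We have used the rigidity of the Walsh–Hadamard matrix to show that centered Gaussian saddle values of fixed depth are anti-concentrated away from zero, at a cost polylogarithmic in their size. In the worst case, each level of optimization costs one logarithm. This extends high-dimensional Gaussian approximation from maxima to statistics with alternating quantifiers, such as those of spanning tests.

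Two questions remain. Can the exponent in Theorem 1(a) be lowered to $k$, as it can for $k=1$? Is there a direct Gaussian proof?

## 5 Appendix

Products and powers of matrices indexed by $(x,y)$ are entrywise, and $1$ also denotes the all-ones matrix. Rank is subadditive under sums and submultiplicative under entrywise products.

### 5.1 Proofs of Main Results

Let $Z\sim\mathcal N(0,\Sigma)$, let $M$ be any random vector independent of $Z$, and put
$$p(v):=\mathbb P\big(f(M+\sqrt vZ)\le0\big),\qquad v>0. \tag{1}$$
This function is smooth by Lemma 1. Theorems 1 and 2 follow from the next proposition.

**Proposition 3.** *Let $f$ be a $(k,N)$-functional and let $1/(8N)\le\eta\le1/2$. If $|p'|\ge K$ on $[1-\eta,1+\eta]$, then $K\le(CL)^k\log(1/\eta)$.*

The proof borrows several devices. Step 2 uses the polynomials of Razborov (1987) and Smolensky (1987), in the way that Razborov (1989) applied them to matrices. Coarse-to-fine counting and interpolation on a window come from Alman and Williams (2015, 2017). Amplification of a small bias by composition is used for polynomials by Chattopadhyay, Hatami, Lovett and Tal (2019).

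**Proof.** We may assume $K\ge1$. Put
$$n:=\max\{n_1,\lceil1/(\varepsilon_0\eta^2)\rceil\},\qquad W:=\frac{c_0\sqrt n}{96\log(1+n)},$$
where the absolute constant $n_1\ge n_0$ is large enough that $W\ge1$. Then $\log(1+n)\le C\log(1/\eta)\le CL$.

The derivative $p'$ has constant sign on $[1-\eta,1+\eta]$, and $0\le p\le1$. Hence $K\le1/(2\eta)\le\sqrt n$, and so $1\le KW\le n$.

*Step 1: encoding the inner product in a variance.* For $x,y\in\{0,1\}^n$, let $D=D(x,y):=\sum_ix_iy_i$. Take independent copies $Z_i,Z_i',Z_i''$ of $Z$, independent of $M$, and set
$$V(x,y):=\sqrt{\tfrac2{5n}}\sum_{i=1}^n\big[x_iZ_i+(1-x_i)Z_i'+y_iZ_i+(1-y_i)Z_i''\big]. \tag{2}$$
This is a function of $x$ plus a function of $y$. The $i$th bracket has covariance $(2+2x_iy_i)\Sigma$. Therefore
$$V(x,y)\sim\mathcal N(0,v(D)\Sigma),\qquad v(d):=1+\tfrac45\big(\tfrac dn-\tfrac14\big).$$

Let $\mathcal D:=\{d\in\{0,\dots,n\}:|d-n/4|\le\eta n\}$. For uniform $(x,y)$, Chebyshev's inequality gives
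$$\mathbb P(D\notin\mathcal D)\le\frac3{16\eta^2n}\le\frac{\varepsilon_0}2.$$
For $d,d'\in\mathcal D$, the hypothesis gives
$$|p(v(d))-p(v(d'))|\ge\frac{4K}{5n}|d-d'|. \tag{3}$$

*Step 2: a low-rank coin.* We construct a random matrix $B$ with entries in $\{0,1\}$ and the following two properties. Its rank over $\mathbb F_3$ is always at most $r$, where $\log r\le(CL)^k$. For every $(x,y)$,
$$|\mathbb P(B(x,y)=1)-\pi(D)|\le\frac1n,\qquad\pi(d):=a+\tfrac23p(v(d)), \tag{4}$$
where $a=1/3$ if the root is a maximum and $a=0$ if it is a minimum.

Contract all non-root nodes with one child, so that fewer than $2N$ non-root nodes remain. Put $\delta:=1/(2Nn)$ and $\ell:=\lceil\log_3(1/\delta)\rceil\le CL$. Condition on $M$ and on the vectors in (2). For a node $w$, let $e_w(x,y)$ be the indicator that $w$ has a positive value at $M+V(x,y)$. We define matrices $E_w$ over $\mathbb F_3$ from the leaves upward.

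At a leaf, $e_w$ has the form treated in Lemma 2. Let $E_w$ be the matrix given by that lemma, reduced modulo 3. Its rank is at most $R_0:=(n+1)\lceil(n+1)/\delta\rceil$.

At an internal non-root node with children $u$, draw independent uniform coefficients $\zeta_{ju}\in\mathbb F_3$ and set
$$E_w:=1-\prod_{j=1}^{\ell}\Big(1-\big(\textstyle\sum_u\zeta_{ju}E_u\big)^2\Big)\quad\text{for a maximum},$$
$$E_w:=\prod_{j=1}^{\ell}\Big(1-\big(\textstyle\sum_u\zeta_{ju}(1-E_u)\big)^2\Big)\quad\text{for a minimum}.$$
A uniform linear combination of the coordinates of a nonzero vector is uniform on $\mathbb F_3$, and every nonzero element has square 1. So if $E_u=e_u$ at $(x,y)$ for all children, then $E_w\ne e_w$ there with probability at most $3^{-\ell}\le\delta$. By a union bound, all non-root nodes are correct at $(x,y)$ with probability at least $1-1/n$.

At the root, use a single fresh linear combination. Set
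$$B:=1-\big(\textstyle\sum_u\zeta_uE_u\big)^2\ \text{ for a maximum},\qquad B:=\big(\textstyle\sum_u\zeta_u(1-E_u)\big)^2\ \text{ for a minimum}.$$
The entries of $B$ always lie in $\{0,1\}$. If the children are correct at $(x,y)$, the conditional probability that $B(x,y)=1$ is $a+\frac23(1-e_{\rm root}(x,y))$. Averaging gives (4).

Non-root nodes of height at most $h$ have rank at most $R_h:=(3NR_{h-1})^{2\ell}$. The matrix $B$ has rank at most $r:=(3NR_{k-1})^2$. Since $\log R_0\le CL$, we obtain $\log r\le(CL)^k$.

*Step 3: recovering the inner product.* Let $J\ge1$ be the least integer with $2^{-J}\le KW/n$. Then $2^J\le2n/(KW)\le2n$. Apply Lemma 4 with error $\varepsilon_0/2$ to obtain batch sizes $m_j$ and moduli $q_j$.

Let $Q_j$ be the integer sum of $m_j$ independent copies of $B$, each with all of its randomness drawn afresh. At a fixed $(x,y)$, the entries $Q_j(x,y)$ are binomial with success probability $\mathbb P(B(x,y)=1)$. Lemma 4 and (4) give a function $\hat\pi$ of the residues $Q_j(x,y)\bmod q_j$ such that, with probability at least $1-\varepsilon_0/2$,
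$$|\hat\pi-\pi(D)|\le2^{-J}+\frac1n\le\frac{2KW}n. \tag{5}$$

Let $\hat D$ minimize $|\pi(d)-\hat\pi|$ over $d\in\mathcal D$. Here and below, ties are broken by a fixed rule. By (3), $|\pi(d)-\pi(d')|\ge K|d-d'|/(2n)$ on $\mathcal D$. If $D\in\mathcal D$ and (5) holds, then $|\pi(\hat D)-\pi(D)|\le4KW/n$, and so $|\hat D-D|\le8W$.

Let $q_0\le48W$ be the least power of 3 exceeding $16W$. Let $\tilde D$ be the integer nearest to $\hat D$ that is congruent to $D$ modulo $q_0$. Under the same two conditions, $\tilde D=D$.

The matrix $\tilde H:=(-1)^{\tilde D}$ therefore differs from $H_n$ in an expected fraction at most $\varepsilon_0$ of its entries. Fix a realization for which this fraction is at most $\varepsilon_0$.

*Step 4: comparing ranks.* Each entry of $\tilde H$ is the same function of $D\bmod q_0$ and of the residues $Q_j\bmod q_j$. The matrix $D$ is a sum of $n$ zero-one matrices of rank one. Theorem R and Lemmas 3 and 4 give
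$$c_0\sqrt n\le\log\operatorname{rank}\tilde H\le48W\log(1+n)+C2^J\log(1+C4^Jr)\le\frac{c_0\sqrt n}2+(CL)^k\frac n{KW}.$$
Substituting the value of $W$ yields $K\le(CL)^k\log(1+n)\le(CL)^k\log(1/\eta)$. ∎

**Proof of Theorem 1.** We first show that every function of the form (1) satisfies
$$|vp'(v)|\le(CL)^{k+1},\qquad v>0. \tag{6}$$
By rescaling $\Sigma$ we may take $v=1$, and we may assume $|p'(1)|\ge2$. Lemma 1 gives $|p'|\ge|p'(1)|/2$ on $[1-\eta,1+\eta]$ for $\eta=1/(8N)$. Proposition 3 then gives (6).

(a) Let $F$ be the cdf of $\xi$, let $t\ne0$, and take $M=-t\mathbf 1$. Then $p(v)=F(t/\sqrt v)$. Hence $F$ is smooth away from zero, and $p'(1)=-t\rho(t)/2$. Now apply (6).

(b) The variable $-\xi$ is a $(k,N)$-functional of $-Z$. So it suffices to bound $P:=\mathbb P(t<\xi\le(1+\varepsilon)t)$. For $\varepsilon\le1/N$ the bound follows from (a), because $L\le\log(1/\varepsilon)$.

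For $\varepsilon>1/N$, put $s:=(1+\varepsilon)^{3/2}t$ and $M:=\sqrt UZ'-s\mathbf 1$. Here $U$ is uniform on $[0,6\varepsilon]$, $Z'$ is a copy of $Z$, and $U,Z,Z'$ are independent. Then $p(v)=\mathbb EF(s/\sqrt{v+U})$, so
$$-p'(v)=\frac{F(s/\sqrt v)-F(s/\sqrt{v+6\varepsilon})}{6\varepsilon}.$$
If $|v-1|\le\varepsilon$, then $s/\sqrt v\ge(1+\varepsilon)t$. Also $v+6\varepsilon\ge1+5\varepsilon\ge(1+\varepsilon)^3$, so $s/\sqrt{v+6\varepsilon}\le t$. Hence $-p'(v)\ge P/(6\varepsilon)$. Apply Proposition 3 with $\eta=\varepsilon$. ∎

**Proof of Proposition 1.** We use the alternating trees that are standard for approximate majority (see Amano (2009)). For large $m$, let $x_*\in(0,1)$ solve $(1-x_*)^m=x_*$. Then $mx_*\sim\log m$.

Take $k$ alternating levels, starting with maxima just above the leaves. Give levels $1,\dots,k-1$ fan-in $m$, and give the root fan-in $m':=\lceil1/x_*\rceil\le m$. The leaves are independent standard normal variables, and their number is $N=m^{k-1}m'\le m^k$.

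For even $j$, let $x_j(u)$ be the probability that a node of level $j$ exceeds $u$. For odd $j$, let it be the complementary probability. Then
$$x_0=1-\Phi,\qquad x_j=(1-x_{j-1})^m\quad(0<j<k),\qquad x_k=(1-x_{k-1})^{m'}.$$

Let $\mathcal J:=[x_*/8,8x_*]$, and let $I$ be the interval $\{u:x_{k-1}(u)\in\mathcal J\}$. The monotone map $x\mapsto(1-x)^m$ fixes $x_*$. In logarithmic coordinates, its derivative on $\mathcal J$ has absolute value $mx/(1-x)\ge mx_*/8\ge1$. So the preimage of $\mathcal J$ lies in $\mathcal J$. It follows that $x_j(u)\in\mathcal J$ for all $j<k$ and $u\in I$.

In particular, $u\ge\sqrt{\log m}$ on $I$ for large $m$. Mills' inequality gives $|d\log x_0/d\log u|\ge u^2$. Hence, on $I$,
$$\Big|\frac{d\log x_{k-1}}{d\log u}\Big|\ge(\log m)(mx_*/8)^{k-1}\ge c_kL^k$$
for some $c_k>0$. The endpoints of $I$ therefore have ratio at most $1+C_kL^{-k}$. Finally,
$$\mathbb P(\xi\in I)=(1-x_*/8)^{m'}-(1-8x_*)^{m'}\to e^{-1/8}-e^{-8}>3/4.\qquad∎$$

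**Proof of Theorem 2.** Fix $\mu$ and $t$. By (6), multiplying the covariance of an independent Gaussian summand by $e^s$ changes the probability in question by at most $|s|(CL)^{k+1}$.

The two covariance matrices have the same range. Simultaneous diagonalization gives $\Sigma=\sum_ja_ja_j'$ and $\tilde\Sigma=\sum_je^{s_j}a_ja_j'$ with $|s_j|\le\varepsilon$. For $|s|\le\varepsilon$, put
$$\Sigma_s:=\sum_je^{\min(s_j,s)}a_ja_j'.$$
The points $s_j$ cut $[-\varepsilon,\varepsilon]$ into intervals. On each of them, $\Sigma_s$ is a fixed covariance matrix plus $e^s$ times another.

So passing from $\Sigma_{-\varepsilon}=e^{-\varepsilon}\Sigma$ to $\Sigma_\varepsilon=\tilde\Sigma$ changes the probability by at most $2\varepsilon(CL)^{k+1}$. Passing from $\Sigma$ to $e^{-\varepsilon}\Sigma$ changes it by at most $\varepsilon(CL)^{k+1}$. ∎

**Proof of Proposition 2.** By symmetry, let $t>0$. Put $K:=t\rho(t)$, $p(v):=F(t/\sqrt v)$ and $h:=1/(8N)$. We may assume that $K$ exceeds any given absolute constant. Lemma 1 gives $K\le\sqrt{2N}$.

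Say that a vector $V$ *passes* if $t<f(V)\le t/\sqrt{1-h}$. Under $\mathcal N(0,v\Sigma)$ this has probability $w(v):=p((1-h)v)-p(v)$. Lemma 1 gives $w(1)\ge hK/4$. Since $p$ is monotone with values in $[0,1]$,
$$\int_0^\infty w(v)\,\frac{dv}v\le-\log(1-h)\le2h.$$

Let $n:=\lfloor\sqrt K/100\rfloor$. For $0<|j|\le n$, the average of $w(1+aj/n)$ over $a\in[0,1/2]$ is at most $6nh$. We can therefore fix $a\in[0,1/2]$ with
$$\sum_{0<|j|\le n}w(1+aj/n)\le12n^2h.$$

With $V$ as in (2) and $Z$ independent of it, the vector
$$\sqrt{5a/4}\,V(x,y)+\sqrt{1-a-ad/n}\,Z$$
has covariance $(1+a(D-d)/n)\Sigma$. For each odd $d\le n$, draw $m:=\lceil3/w(1)\rceil\le16/(hK)$ independent copies of this vector. Declare $D$ odd if some copy passes. For odd $D$ the error probability is at most $e^{-3}$. For even $D$ it is at most $12mn^2h\le0.02$.

This rule is an AND/OR formula of height at most $k+2$ and size at most $N^C$. Its leaves are comparisons as in Lemma 2, or their negations.

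We use the following fact (Tarui (1993)). For $s\ge2$ and $\delta\le1/2$, there are $O(\log s\,\log(1/\delta))$ random sets $I_j$ such that, for any bits $e_1,\dots,e_s$, the expression $1-\prod_j(1-\sum_{i\in I_j}e_i)$ equals their OR with probability at least $1-\delta$.

Apply this fact, or its dual, at each gate, and apply Lemma 2 at the leaves. Choose $\delta=N^{-C}$ so that the total added error is at most $0.1$. At the leaves, the logarithms of the rank and of the largest entry are at most $CL$. Each level multiplies these bounds by at most $CL^2$.

Some realization is thus an integer matrix $P$ that equals $D\bmod2$ on at least two thirds of the entries, with both logarithms at most $(CL)^{2k+5}$. Theorem R′, applied to $1-2P$, gives $\sqrt n\le(CL)^{4k+10}$. Hence $K\le(CL)^{16k+40}$. ∎

**Proof of Theorem 3.** In this proof, constants depend on $k$ and $A$, and we may assume that $T$ is large. Put $\delta:=T^{-1/64}=T^{-(k+4)c}$ and $\omega:=kL/\delta$.

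*Smoothing.* Replace each maximum in the tree by $\omega^{-1}\log\sum\exp(\omega\,\cdot)$, and each minimum by the same expression with $-\omega$. The resulting function $f_\omega$ satisfies $|f_\omega-f|\le\delta$.

Write $\|\partial^j\phi\|$ for the supremum of the sum of the absolute values of all partial derivatives of $\phi$ of order $j$. For one smoothed node and $j=1,2,3$, these norms are at most $1$, $2\omega$ and $6\omega^2$ (Chernozhukov, Chetverikov and Kato (2013), Appendix A). The chain rule and induction on the height give $\|\partial^jf_\omega\|\le C\omega^{j-1}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For $s\in\mathbb R$, the function $\phi:=\chi((f_\omega-s)/\delta)$ satisfies
$$1\{f\le s\}\le\phi\le1\{f\le s+3\delta\},\qquad\|\partial^j\phi\|\le CL^{j-1}\delta^{-j}\quad(j=1,2,3). \tag{7}$$

*Blocking.* Put $\ell:=\lfloor T^{1/8}\rfloor$ and $g:=\lceil2A\log T\rceil\le\ell$. Split the sample into $\nu:=\lfloor T/(\ell+g)\rfloor$ pairs, each a long block of length $\ell$ followed by a short block of length $g$, and a remainder. The joint law of the long blocks is within $T\beta(g)\le A/T$ of the product of their laws in total variation (Yu (1994)). The same holds for the short blocks.

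We pass from $\mathbb E\phi(S_T)$ to $\mathbb E\phi(Z)$ in three steps.

1. Delete the short blocks and the remainder, and make the long blocks independent. By Hoeffding's maximal inequality, the error is at most $C/T+C\delta^{-1}(g\sqrt{L/\ell}+\ell/\sqrt T)$.
2. Replace the normalized long-block sums, one at a time, by Gaussian vectors with the same covariance. For both kinds of vector, the third moment of the sup norm is at most $CL^{3/2}(\ell/\sqrt T)^3$. By Taylor's formula, the total error is at most $C\delta^{-3}L^{7/2}\ell^2/\sqrt T$.
3. The resulting Gaussian vector has covariance $(\nu\ell/T)\sum_{|j|<\ell}(1-|j|/\ell)\operatorname{Cov}(X_0,X_j)$. The autocovariances decay geometrically, so each entry is within $C(g/\ell+\ell/T)$ of the corresponding entry of $\Sigma$. By Gaussian interpolation, the error is at most $C\delta^{-2}L(g/\ell+\ell/T)$.

Altogether,
$$|\mathbb E\phi(S_T)-\mathbb E\phi(Z)|\le C\delta^{-3}L^{7/2}T^{-1/16}\log T\le CT^{-c}.$$
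For $|t|\ge T^{-c}$, Theorem 1(a) gives
$$\mathbb P(|f(Z)-t|\le3\delta)\le C\delta L^{k+1}T^c\le CT^{-c}.$$
The claim follows from (7) with $s=t$ and with $s=t-3\delta$. ∎

**Proof of Theorem 4.** Apply Theorem 3 with $k=1$ to the maximum of the coordinates of $(X_t,-X_t)$, at sample sizes $b$ and $T$. Since $\mathbb E\|Z\|_\infty=O(\sqrt L)=o(b^c)$, we obtain
$$\mathbb P(\|S_b\|_\infty>b^c)+\mathbb P(\|S_T\|_\infty>b^c)\to0. \tag{8}$$

(a) Let $m\in\{b,T\}$ and $\|s\|_\infty\le b^c$, and evaluate the tree at $\sqrt m\,\theta+s$. Binding nodes have absolute value at most $b^c$. By Assumption 3, a non-binding child of a binding maximum has value at most $-2b^c$. A non-binding child of a binding minimum has value at least $2b^c$. Induction on the height gives $f(\sqrt m\,\theta+s)=f^0(s)$.

Let $F$ be the cdf of $f^0(Z)$, and put $\tau:=b^{-c}$. By (8) and Theorem 3, the cdfs of $\xi_T$ and of a subsample statistic both differ from $F$ by $o(1)$, uniformly on $[\tau,\infty)$. Mixing gives $\sup_t\operatorname{Var}\hat G(t)=O(b/T)$. Hence $\hat G(t_T)-F(t_T)\to0$ in probability for every deterministic sequence $t_T\ge\tau$.

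For $u\in(0,1)$, put $t_u:=\min\{t\ge\tau:F(t)\ge u\}$. Since $F$ is continuous on $(0,\infty)$, we have $F(t_u)=\max\{u,F(\tau)\}$. Fix a small $\eta>0$. With probability tending to one,
$$t_{1-\alpha-\eta}\le\max(\hat q,\tau)\le t_{1-\alpha+\eta}.$$
The right inequality holds because $F(t_{1-\alpha+\eta})\ge1-\alpha+\eta$. The left one is trivial if $t_{1-\alpha-\eta}=\tau$, and otherwise follows from $F(t_{1-\alpha-\eta})=1-\alpha-\eta$.

Up to $o(1)$, the rejection probability therefore lies between $\min\{\alpha-\eta,1-F(\tau)\}$ and $\min\{\alpha+\eta,1-F(\tau)\}$. Let $\eta\downarrow0$.

(b) By (8), the expected fraction of subsample statistics above $\sqrt bf(\theta)+b^c$ tends to zero. So, with probability tending to one,
$$\max(\hat q,b^{-c})\le\sqrt bf(\theta)+b^c\qquad\text{and}\qquad\xi_T\ge\sqrt Tf(\theta)-b^c.$$
For large $T$ we have $(\sqrt T-\sqrt b)f(\theta)>2b^c$, and the test rejects. ∎

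### 5.2 Auxiliary Lemmata

**Lemma 1.** *The function (1) is smooth, with $|p'(v)|\le\sqrt{N/2}/v$ and $|p''(v)|\le2N/v^2$.*

**Proof.** We have $p(v)=\int g\,\varphi_v$, where $0\le g\le1$ does not depend on $v$ and $\varphi_v$ is the density of $\mathcal N(0,vI_N)$. The score $\sigma:=\partial_v\log\varphi_v=(\|x\|^2/v-N)/(2v)$ satisfies $\mathbb E\sigma^2=N/(2v^2)$ and $\mathbb E|\partial_v\sigma|\le3N/(2v^2)$. The bounds follow from $p'=\mathbb E[g\sigma]$ and $p''=\mathbb E[g(\sigma^2+\partial_v\sigma)]$. ∎

**Lemma 2.** *Let $a,b:\{0,1\}^n\to\mathbb R$ and $\delta\in(0,1)$. There is a random sum of at most $(n+1)\lceil(n+1)/\delta\rceil$ zero-one matrices of rank at most one that equals $1\{a(x)+b(y)>0\}$ at each given $(x,y)$ with probability at least $1-\delta$.*

**Proof.** This is the standard hashing argument. List the distinct values among the $a(x)$ and the $-b(y)$ in increasing order. Write their positions as strings $u(x)$ and $w(y)$ of $n+1$ bits, most significant bit first. Then
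$$1\{a(x)>-b(y)\}=\sum_{i=1}^{n+1}1\{u_{<i}=w_{<i}\}\,u_i(1-w_i).$$
Let $h$ be a uniformly random map from strings to a set of $Q:=\lceil(n+1)/\delta\rceil$ elements. Replace each equality of prefixes by $h(u_{<i})=h(w_{<i})$. Each term becomes a sum of $Q$ matrices of the required form. A given entry changes with probability at most $(n+1)/Q\le\delta$. ∎

**Lemma 3.** *For $j=0,\dots,J$, let $Q_j$ be the integer sum of $m_j$ zero-one matrices of $\mathbb F_3$-rank at most $r_j$, and let $q_j$ be a power of 3. Any $\mathbb F_3$-valued function of the residues $(Q_j\bmod q_j)_j$, applied entrywise, gives a matrix of rank at most $\prod_j(1+m_jr_j)^{q_j}$.*

**Proof.** If $q$ is a power of 3, then $(1+X)^{s+q}=(1+X)^s(1+X^q)$ over $\mathbb F_3$. So the functions $s\mapsto\binom si\bmod3$, for $0\le i<q$, have period $q$. They are linearly independent by triangularity, so they span all functions of $s\bmod q$.

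The matrix is therefore a linear combination of the products $\prod_j\binom{Q_j}{i_j}$ with $i_j<q_j$. The factor $\binom{Q_j}{i}$ is the $i$th elementary symmetric polynomial in the summands of $Q_j$, so it has rank at most $(m_jr_j)^i$. Summing over all choices of $(i_j)$ gives the bound. ∎

**Lemma 4.** *Let $J\ge1$, $\epsilon\in(0,1)$ and $\Gamma:=\lceil1/\epsilon\rceil$. There are integers $m_1,\dots,m_J\le\Gamma4^J$, powers of three $q_1,\dots,q_J$ with $\sum_jq_j\le216\,\Gamma2^J$, and a function $\hat\pi$ of $(s_j\bmod q_j)_j$ with the following property. For every $\pi\in[0,1]$, if $s_j\sim\mathrm{Bin}(m_j,\pi)$ for each $j$, then $\mathbb P(|\hat\pi-\pi|>2^{-J})\le\epsilon$.*

**Proof.** Put $m_j:=\Gamma(J-j+1)^24^j$, and let $q_j$ be the least power of 3 exceeding $6m_j2^{-j}$. The size bounds follow from $i^2\le4^{i-1}$ and $\sum_{i\ge1}i^22^{-i}=6$.

By Chebyshev's inequality, $|s_j/m_j-\pi|\le2^{-j}$ for all $j$, except on an event of probability at most $\sum_{i\ge1}(4\Gamma i^2)^{-1}\le\epsilon$.

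Set $\hat\pi_0:=1/2$. Let $m_j\hat\pi_j$ be the integer nearest to $m_j\hat\pi_{j-1}$ that is congruent to $s_j$ modulo $q_j$. Outside the exceptional event, induction gives
$$|s_j-m_j\hat\pi_{j-1}|\le3m_j2^{-j}<q_j/2,$$
and hence $\hat\pi_j=s_j/m_j$. Take $\hat\pi:=\hat\pi_J$. ∎
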